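\documentclass[10pt]{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,authoryear]{natbib}

\newtheorem{theorem}{THEOREM}[section]
\newtheorem{lemma}[theorem]{LEMMA}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{EXAMPLE}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\LinZ}{\textsc{LinRF}$(\Z)$}
\newcommand{\LexZ}{\textsc{LexLinRF}$(\Z)$}
\newcommand{\LexQ}{\textsc{LexLinRF}$(\Q)$}

\title{A Short Proof that Linear and Lexicographic-Linear Ranking\\
of Integer Linear-Constraint Loops is coNP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben-Amram and Genaim proved that it is coNP-complete to decide whether a
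single-path or multipath linear-constraint loop over the integers, without a
precondition, has a linear ranking function. They proved the same for
lexicographic-linear ranking functions, under their definition. We give one
short proof of both results. The witness against a ranking function is a single
linear dependence, supported on at most $n+1$ half-lines of transitions, where
$n$ is the number of variables. The two problems differ only in which
coefficients must be positive. The proof uses neither integer hulls and their
faces nor the correctness of a synthesis algorithm. Independently, we give a
short proof of their companion result: a lexicographic-linear ranking function
of least dimension can be found, if there is one, in polynomial time over the
rationals and in exponential time over the integers.
\end{abstract}

\section{Introduction}

Termination provers often model a loop by linear constraints that relate the
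values of its variables before and after an iteration, as in
\[
\mathit{while}\ (2x_1\ge 1,\ x_2\ge 0)\ \mathit{do}\quad
x_1'=x_1,\ \ x_2'=x_2-2x_1+1 .
\]
They then look for a \emph{linear ranking function} (LRF), an affine function
that is non-negative before every iteration and drops by at least one during it.
If there is none, they may look for a tuple of affine functions that descends
lexicographically (an LLRF). The domain of the variables matters. Over the
integers, $x_2$ is an LRF for the loop above. Over the rationals, the loop can
run forever with $x_1=\frac12$.

The main theorem of \citet{BG14} is that, over the integers, the existence of an
LRF and the existence of an LLRF are both coNP-complete problems. Hardness is
easy. The work lies in finding a short witness that no ranking function exists,
especially in the lexicographic case. There, the original proof has three stages.
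\begin{enumerate}
\item A synthesis algorithm is proved correct, by induction over faces of the
integer hulls of the paths. When it fails, it leaves a possibly infinite set of
transitions on which no progress can be made.
\item This set is translated into vertices and rays of the integer hulls.
\item The number of vertices and rays is reduced, by choosing a basis, extracting
a small infeasible subsystem, and restoring a vertex in each path that was left
with rays only.
\end{enumerate}
The linear case has a separate witness and a separate proof.

Our proof attaches each ray to a base point from the start, and works with the
resulting \emph{open} half-lines. This has two effects. First, a non-negative
affine function on an open half-line is either zero throughout or positive
throughout. So a component of an LLRF disposes of whole half-lines, and the first
two stages become an induction on the size of a finite set. Second, each
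half-line contributes one vector to the witness, and the conditions on that
vector do not involve the other half-lines. So the third stage becomes one use of
Carath\'eodory's theorem. The same lemmas handle LRFs and LLRFs, for any number
of paths. With $n$ variables, the witness has at most $n+1$ half-lines, and this
number is optimal.

\citet{BG14} also synthesize LLRFs of least dimension, in polynomial time over
the rationals. This result is not needed for the main theorem, but we give it a
short proof as well, by a normal form that is expressed by linear inequalities.

Section~\ref{sec:prelim} fixes definitions and lists the textbook facts we use.
Section~\ref{sec:conp} contains the whole proof of the main theorem.
Section~\ref{sec:synth} treats synthesis. Section~\ref{sec:related} discusses
earlier work and what we take from it, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

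\subsection{Polyhedra}

All numbers are rational, and complexity is measured in the bit-size of the
input. For a finite $G\subseteq\Q^p$, let $\cone(G)$ be the set of non-negative
combinations of $G$. Section~\ref{sec:conp} uses the fact that linear programming
(LP) takes polynomial time, and the following three results
\citep[Chs.~7, 10 and~13]{Sch86}.
\begin{description}
\item[Farkas.] If $w\notin\cone(G)$, there is an integer vector $\lambda$ with
$\lambda\cdot w<0$ and $\lambda\cdot g\ge0$ for all $g\in G$.
\item[Carath\'eodory.] Every $w\in\cone(G)$ is a combination, with positive
coefficients, of at most $p$ elements of~$G$.
\item[Minkowski.] A cone $\{y\mid Ay\le0\}$ equals $\cone(G)$ for a finite set
$G$ of integer vectors, each of bit-size polynomial in that of $A$.
\end{description}
Section~\ref{sec:synth} uses two facts about a non-empty polyhedron
$\{t\mid At\le u\}$. An affine function that is bounded below on it attains its
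minimum. An affine function is non-negative on it if and only if it can be
written as $\mu_0+\mu\cdot(u-At)$ with $\mu_0\ge0$ and $\mu\ge0$ (the
\emph{affine form} of Farkas' lemma).

\subsection{Multipath Linear-Constraint Loops}

A \emph{loop} over $n$ variables is a list of polyhedra
$\cQ_\ell=\{t\in\Q^{2n}\mid A_\ell t\le u_\ell\}$, for $1\le\ell\le k$, called
its \emph{paths}. It is \emph{single-path} if $k=1$. The \emph{transitions} of
the rational loop are the points $t=(x,x')$ of the paths, and those of the
integer loop are the integer points of the paths. There is no precondition. We
use the linear maps
\[
\sigma(x,x')=x\quad\text{(source)},\qquad
\delta(x,x')=x-x'\quad\text{(displacement)}.
\]

\subsection{Ranking Functions}

For an affine function $\rho(x)=\lambda\cdot x+\lambda_0$ and a point $t=(x,x')$,
we write $\rho(t)$ for $\rho(x)$, and put
$\Delta\rho(t)=\rho(x)-\rho(x')=\lambda\cdot\delta(t)$.

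\begin{definition}[\citealp{BG14}]\label{def:llrf}
A tuple $\langle\rho_1,\dots,\rho_d\rangle$ of affine functions \emph{ranks $t$
at index $i$} if
\[
\rho_j(t)\ge0\ \text{ for } j\le i,\qquad
\Delta\rho_j(t)\ge0\ \text{ for } j<i,\qquad
\Delta\rho_i(t)\ge1 .
\]
It is an \emph{LLRF} of \emph{dimension} $d$ for a set $T\subseteq\Q^{2n}$ if it
ranks every $t\in T$ at some index. An \emph{LRF} is an LLRF of dimension one. A
ranking function for a loop is one for its set of transitions.
\end{definition}

The empty tuple is an LLRF for the empty set. The problems \LinZ{} and \LexZ{}
ask whether a given integer loop has an LRF and an LLRF, respectively. The
problem \LexQ{} asks the second question for rational loops.

\section{\LinZ{} and \LexZ{} are coNP-complete}\label{sec:conp}

We treat the two problems together. Section~\ref{sec:hard} gives the lower bound
and Section~\ref{sec:incl} the upper bound.

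\subsection{coNP-hardness}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Both problems are strongly coNP-hard, even for single-path loops with an affine
update and with variables confined to $\{0,1\}$.
\end{theorem}

\begin{proof}
Given a 3-CNF formula, form a path with the constraints $0\le x_i\le1$ and
$x'=x$, and, for each clause, the constraint that its literals sum to at least
$1$ (reading $\neg x_i$ as $1-x_i$). All coefficients are bounded by a constant.
A satisfying assignment $x$ gives a transition $(x,x)$, on which no function
decreases. If the formula is unsatisfiable, there are no integer transitions, and
every affine function is an LRF.
\end{proof}

\subsection{Inclusion in coNP}\label{sec:incl}

Fix an integer loop. We define the witness, show that it is sufficient and
necessary, and then bound its size.

\begin{definition}
A \emph{half-line} of the loop is a pair $h=(v,r)$ of vectors in $\Z^{2n}$ such
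that $A_\ell v\le u_\ell$ and $A_\ell r\le0$ for some $\ell$. We allow $r=0$. A
\emph{balance} on a finite set $H$ of half-lines is a family of rationals
$a_h,b_h,c_h\ge0$ such that
\begin{equation}\label{eq:balance}
\sum_{h=(v,r)\in H}\bigl(a_h\,\delta(v)+b_h\,\delta(r)+c_h\,\sigma(r)\bigr)=0
\qquad\text{and}\qquad \sum_{h\in H}a_h>0 .
\end{equation}
The balance is \emph{strict} if all the $a_h$ and $b_h$ are positive.
\end{definition}

\begin{lemma}\label{lem:sound}
If some set $H$ of half-lines has a balance, the loop has no LRF. If $H$ has a
strict balance, the loop has no LLRF.
\end{lemma}

\begin{proof}
The set $S=\{v+mr\mid (v,r)\in H,\ m=0,1,2,\dots\}$ is non-empty and consists of
integer transitions. Suppose that $\rho(x)=\lambda\cdot x+\lambda_0$ satisfies
$\rho\ge0$ and $\Delta\rho\ge0$ on $S$. Taking $m=0$ and $m\to\infty$ gives
\begin{equation}\label{eq:signs}
\lambda\cdot\delta(v)\ge0,\qquad \lambda\cdot\delta(r)\ge0,\qquad
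\lambda\cdot\sigma(r)\ge0\qquad\text{for all }(v,r)\in H .
\end{equation}
Multiply the equation in \eqref{eq:balance} by $\lambda$. All terms are
non-negative, so all vanish. In particular,
$a_h\,\lambda\cdot\delta(v)=b_h\,\lambda\cdot\delta(r)=0$ for every $h$. Some
$a_h$ is positive, so $\Delta\rho(v)=0$ for some $v\in S$, and $\rho$ is not an
LRF. If the balance is strict, then $\Delta\rho=0$ on all of $S$.

Now suppose that the balance is strict and that
$\langle\rho_1,\dots,\rho_d\rangle$ is an LLRF. Let $i$ be the least index at
which some point of $S$ is ranked. Then $\rho_i\ge0$ and $\Delta\rho_i\ge0$ on
$S$. Hence $\Delta\rho_i=0$ on $S$, contrary to the choice of $i$.
\end{proof}

\begin{example}\label{ex:loop}
The following loop, in which $x_1'$ is unconstrained, is from
\citet[Ex.~2.12]{BG14}:
\[
\mathit{while}\ (x_1\ge0,\ x_2\ge0,\ x_1+x_3\ge0)\ \mathit{do}\quad
x_2'=x_2-x_1,\ \ x_3'=x_3+x_1-2 .
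\]
The half-line with $v=(0,0,0,\,2,0,-2)$ and $r=(1,0,-1,\,1,-1,0)$ satisfies
$\delta(v)+2\sigma(r)=0$, so there is no LRF. This balance is not strict, since
it does not use $\delta(r)$. Indeed, $\langle x_2,x_3\rangle$ is an LLRF.
\end{example}

For the converse, let $T(H)$ be the set of integer points in the convex hull of
\[
\{\,v+\beta r\mid (v,r)\in H,\ \beta>0\,\}.
\]
The exclusion of $\beta=0$ is what makes the induction below work. A base point
$v$ can still be covered, by the half-line $(v,0)$.

\begin{lemma}\label{lem:complete}
Let $H$ be a finite set of half-lines.
\begin{enumerate}
\item[(a)] If $H$ has no balance, then $T(H)$ has an LRF.
\item[(b)] If no subset of $H$ has a strict balance, then $T(H)$ has an LLRF.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\lambda$ satisfying \eqref{eq:signs}, put
$\rho_\lambda(x)=\lambda\cdot x+\lambda_0$, with $\lambda_0$ so large that
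$\rho_\lambda(v)\ge0$ for all $(v,r)\in H$. Then $\rho_\lambda$ and
$\Delta\rho_\lambda$ are non-negative at all the points $v+\beta r$, and hence on
$T(H)$.

(a) The vector $(0,1)\in\Q^n\times\Q$ is outside the cone generated by the
vectors $(\delta(v),1)$, $(\delta(r),0)$ and $(\sigma(r),0)$, for $(v,r)\in H$.
Farkas' lemma gives an integer vector $(\lambda,-\mu)$ with $\mu\ge1$, such that
\eqref{eq:signs} holds and every $\lambda\cdot\delta(v)$ is at least $\mu$. Thus
$\Delta\rho_\lambda\ge1$ on $T(H)$.

(b) We use induction on $|H|$. If $H$ is empty, so is $T(H)$. Otherwise, the
vector
\[
w=-\sum_{(v,r)\in H}\bigl(\delta(v)+\delta(r)\bigr)
\]
is not a non-negative combination of the vectors $\delta(v),\delta(r),\sigma(r)$,
since that would give a balance on $H$ with all $a_h,b_h\ge1$. Farkas' lemma
gives an integer $\lambda$ satisfying \eqref{eq:signs} and $\lambda\cdot w<0$.
Therefore
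\[
H'=\{(v,r)\in H\mid \lambda\cdot\delta(v)=\lambda\cdot\delta(r)=0\}
\]
is a proper subset of $H$, and $T(H')$ has an LLRF $\tau$ by induction.

For $(v,r)\in H\setminus H'$ and $\beta>0$ we have
$\Delta\rho_\lambda(v+\beta r)>0$. So a point $t\in T(H)$ with
$\Delta\rho_\lambda(t)=0$ is a convex combination that uses only half-lines of
$H'$, and it lies in $T(H')$. Every other $t\in T(H)$ has
$\Delta\rho_\lambda(t)\ge1$, because $\lambda$ and $t$ are integer. Hence
$\rho_\lambda$ followed by $\tau$ is an LLRF for $T(H)$.
\end{proof}

The remaining two lemmas concern size. The first is the classical rounding
argument of integer programming \citep[cf.][Th.~17.1]{Sch86}, which we include
for completeness.

\begin{lemma}\label{lem:cover}
There is a finite set $H_0$ of half-lines, each of bit-size polynomial in that of
the loop, such that $T(H_0)$ contains every integer transition.
\end{lemma}

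\begin{proof}
By Minkowski's theorem, each cone
$K_\ell=\{(y,z)\in\Q^{2n}\times\Q\mid A_\ell y\le z\,u_\ell,\ z\ge0\}$ is
generated by integer vectors with entries in $[-B,B]$, where $\log B$ is
polynomially bounded. Let $H_0$ consist of all half-lines whose entries have
absolute value at most $(2n+1)B$.

Let $t$ be an integer point of $\cQ_\ell$. By Carath\'eodory's theorem,
$(t,1)=\sum_j\gamma_j(y_j,z_j)$, with $\gamma_j>0$ and at most $2n+1$ generators
$(y_j,z_j)$. If $z_j=0$, put $m_j=\lfloor\gamma_j\rfloor$. Otherwise $z_j\ge1$,
so $\gamma_j\le1$, and we put $m_j=0$. The integer vector $v=t-\sum_j m_jy_j$
satisfies
\[
(v,1)=\sum_j(\gamma_j-m_j)(y_j,z_j),\qquad 0\le\gamma_j-m_j\le1 .
\]
So $v\in\cQ_\ell$, and $H_0$ contains $(v,0)$ and every $(v,y_j)$ with $m_j>0$.
Let $\beta=\sum_jm_j$. Either $\beta=0$ and $t=v$, or
$t=\sum_j\frac{m_j}{\beta}(v+\beta y_j)$. In both cases $t\in T(H_0)$.
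\end{proof}

\begin{lemma}\label{lem:small}
If $H$ has a balance, then so does a subset of at most $n+1$ half-lines. The same
holds for strict balances.
\end{lemma}

\begin{proof}
The vectors
$w_h=\bigl(a_h\delta(v)+b_h\delta(r)+c_h\sigma(r),\ a_h\bigr)\in\Q^{n+1}$
sum to $(0,\alpha)$ with $\alpha>0$. By Carath\'eodory's theorem,
$(0,\alpha)=\sum_{h\in H'}\gamma_hw_h$ for some $H'\subseteq H$ with
$|H'|\le n+1$ and all $\gamma_h>0$. The triples $\gamma_h(a_h,b_h,c_h)$ form a
balance on $H'$, which is strict if the given one was.
\end{proof}

\begin{theorem}\label{thm:main}
\LinZ{} and \LexZ{} are coNP-complete, for single-path and for multipath loops.
An integer loop over $n$ variables has no LRF (respectively, no LLRF) if and only
if some set of at most $n+1$ of its half-lines, of polynomial bit-size, has a
balance (respectively, a strict balance).
\end{theorem}

\begin{proof}
Such a set excludes the ranking function by Lemma~\ref{lem:sound}. Conversely,
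suppose that the loop has no LRF (no LLRF). Then $T(H_0)$ has none, by
Lemma~\ref{lem:cover}. By Lemma~\ref{lem:complete}, some subset of $H_0$ has a
balance (a strict balance), and Lemma~\ref{lem:small} reduces it to at most $n+1$
elements.

The set is a witness that can be verified in polynomial time. First check, by
substitution, that each pair is a half-line. Then check by LP that
\eqref{eq:balance} has a solution with the required signs. Since the system is
homogeneous, each ``$>0$'' may be replaced by ``$\ge1$''. So both problems are in
coNP, and they are hard by Theorem~\ref{thm:hard}.
\end{proof}

\begin{example}
The bound $n+1$ is attained. Let $e_1,\dots,e_n$ be the unit vectors, and let
$e_0=-(e_1+\dots+e_n)$. Take $n+1$ paths, each consisting of one transition
$(e_\ell,0)$. This loop has exactly $n+1$ half-lines, all with $r=0$. Together
they have a strict balance, and no proper subset has any balance.
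\end{example}

\section{Synthesizing Ranking Functions}\label{sec:synth}

This section is independent of Section~\ref{sec:conp}. We give a normal form for
LLRFs of rational loops in Section~\ref{sec:normal}, and derive algorithms for
both domains in Section~\ref{sec:alg}. Empty paths are detected by LP and
discarded. If no path remains, every tuple is an LLRF. So we assume that $k\ge1$
and that every $\cQ_\ell$ is non-empty.

\subsection{A Normal Form over the Rationals}\label{sec:normal}

Following \citet{BG14}, call $\langle\rho_1,\dots,\rho_d\rangle$ a \emph{weak}
LLRF if every transition $t$ has an index $i$ with
\begin{equation}\label{eq:weak}
\rho_j(t)\ge0\ \text{ for } j\le i,\qquad
\Delta\rho_j(t)=0\ \text{ for } j<i,\qquad \Delta\rho_i(t)>0 .
\end{equation}
Every LLRF is a weak LLRF: take the first $i$ with $\Delta\rho_i(t)>0$. In both
notions the index depends on the transition. The next definition removes this
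dependence.

\begin{definition}
Let $\{1,\dots,k\}=J_1\supseteq\dots\supseteq J_d$. A tuple
$\langle f_1,\dots,f_d\rangle$ of affine functions is \emph{admissible} for
$J_1,\dots,J_d$ if, with $f_0=0$,
\begin{equation}\label{eq:adm}
\Delta f_i\ge0\quad\text{and}\quad f_i+\Delta f_{i-1}\ge0
\qquad\text{on }\cQ_\ell,\text{ for all } 1\le i\le d\text{ and }\ell\in J_i .
\end{equation}
It is a \emph{relay} if, in addition, $\Delta f_i\ge1$ on $\cQ_\ell$ whenever
$\ell\in J_i\setminus J_{i+1}$, where $J_{d+1}=\emptyset$.
\end{definition}

For example, $\langle x_2,\,x_2+x_3\rangle$ is a relay for the loop of
Example~\ref{ex:loop}, with $J_1=J_2=\{1\}$.

\begin{lemma}\label{lem:relay}
If $\langle f_1,\dots,f_d\rangle$ is a relay, then
$\langle f_1+1,\dots,f_d+1\rangle$ is an LLRF for the rational loop.
\end{lemma}

\begin{proof}
Let $t\in\cQ_\ell$, and let $e$ be the last index with $\ell\in J_e$. Since
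$\Delta f_e(t)\ge1$, there is a first $i\le e$ with $\Delta f_i(t)\ge1$. For
$j\le i$, \eqref{eq:adm} gives $\Delta f_j(t)\ge0$ and
$f_j(t)+1\ge1-\Delta f_{j-1}(t)>0$.
\end{proof}

\begin{lemma}\label{lem:penalty}
Let $g$ and $\psi$ be affine functions, with $g\ge0$ on a polyhedron $\cQ$.
Suppose that $Z=\{t\in\cQ\mid g(t)=0\}$ is non-empty and that $\psi\ge0$ on $Z$.
Then $\psi+Mg\ge0$ on $\cQ$ for all sufficiently large $M$.
\end{lemma}

\begin{proof}
The set $Z$ is defined by the inequalities $At\le u$ of $\cQ$ together with
$g\le0$. The affine form of Farkas' lemma gives
$\psi=\mu_0+\mu\cdot(u-At)-M_0\,g$ with $\mu_0,\mu,M_0\ge0$. Any $M\ge M_0$ will
do.
\end{proof}

\begin{lemma}\label{lem:normal}
A rational loop with a weak LLRF of dimension $d$ has a relay of dimension at
most $\min(d,n)$.
\end{lemma}

\begin{proof}
Let $\langle\rho_1,\dots,\rho_d\rangle$ be the weak LLRF. If the linear part of
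$\rho_i$ is in the span of the earlier linear parts, then $i$ is never the index
in \eqref{eq:weak}, and $\rho_i$ can be deleted. So assume $d\le n$. For
$1\le i\le d+1$, put
\[
F_\ell^i=\{t\in\cQ_\ell\mid\Delta\rho_j(t)=0\text{ for all }j<i\},
\qquad J_i=\{\ell\mid F_\ell^i\ne\emptyset\}.
\]
By \eqref{eq:weak}, $J_{d+1}=\emptyset$, and for $i\le d$ both $\rho_i$ and
$\Delta\rho_i$ are non-negative on $F_\ell^i$. We build an admissible tuple one
component at a time, so that for all $\ell\in J_i$,
\begin{equation}\label{eq:inv}
f_i\ge0\text{ on }F_\ell^i,\qquad
\{t\in\cQ_\ell\mid\Delta f_i(t)=0\}=F_\ell^{i+1}.
\end{equation}

Start with $f_1=\rho_1$. Suppose that $f_1,\dots,f_i$ have been built, with
$i<d$. For every $\ell\in J_{i+1}$, Lemma~\ref{lem:penalty} applies to $\cQ_\ell$
with $g=\Delta f_i$ and $Z=F_\ell^{i+1}$. It gives $M\ge0$ such that
$\Delta\rho_{i+1}+M\Delta f_i\ge0$ on all these paths. Put
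\[
f_{i+1}=\rho_{i+1}+(M+1)f_i .
\]
On these paths $\Delta f_{i+1}\ge\Delta f_i\ge0$. So $\Delta f_{i+1}$ vanishes
exactly where $\Delta f_i$ and $\Delta\rho_{i+1}$ both do, that is, on
$F_\ell^{i+2}$. Also $f_{i+1}\ge0$ on $F_\ell^{i+1}$, since $\rho_{i+1}$ and
$f_i$ are non-negative there. This is \eqref{eq:inv} for $i+1$.

A second use of Lemma~\ref{lem:penalty}, now with $\psi=f_{i+1}$, gives $N>0$
such that $f_{i+1}+N\Delta f_i\ge0$ on the same paths. Multiply $f_1,\dots,f_i$
by $N$, leaving $f_{i+1}$ unchanged. The earlier conditions are homogeneous, so
they still hold, and the tuple is now admissible for $J_1,\dots,J_{i+1}$.

Finally, if $\ell\in J_i\setminus J_{i+1}$, then $\Delta f_i>0$ on $\cQ_\ell$ by
\eqref{eq:adm} and \eqref{eq:inv}. Its minimum there is attained, and so is
positive. Scaling the whole tuple makes all these minima at least $1$.
\end{proof}

\subsection{A Complete Algorithm}\label{sec:alg}

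Start with $J_1=\{1,\dots,k\}$, and perform the following round for
$i=1,\dots,n$.
\begin{enumerate}
\item For each $\ell\in J_i$, look for a tuple $\langle f_1,\dots,f_i\rangle$
that is admissible for $J_1,\dots,J_i$ and has $\Delta f_i\ge1$ on $\cQ_\ell$.
Let $J_{i+1}$ be the set of $\ell\in J_i$ for which there is none.
\item If $J_{i+1}=\emptyset$, pad the tuples found in all rounds with trailing
zeros to length $i$, and sum them. Add $1$ to each component and return the
result.
\end{enumerate}
If no round returns, report that there is no LLRF.

\begin{theorem}\label{thm:rat}
The algorithm runs in polynomial time, and any tuple it returns is an LLRF for
the rational loop. If the loop has a weak LLRF of dimension $d$, it returns an
LLRF of dimension at most $\min(d,n)$. In particular, \LexQ{} is in PTIME, and
the LLRF returned has least dimension.
\end{theorem}

\begin{proof}
There are at most $nk$ searches. By the affine form of Farkas' lemma, each is an
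LP of polynomial size, whose unknowns are the coefficients of $f_1,\dots,f_i$ and
the Farkas multipliers. Only index sets pass from one LP to another, so bit-sizes
do not accumulate.

Admissibility is preserved by padding with zeros and by sums. For
$\ell\in J_j\setminus J_{j+1}$, one summand has $\Delta f_j\ge1$ on $\cQ_\ell$,
and the others have $\Delta f_j\ge0$ there. So the sum is a relay, and the output
is an LLRF by Lemma~\ref{lem:relay}.

Given a weak LLRF of dimension $d$, Lemma~\ref{lem:normal} provides a relay of
some dimension $e\le\min(d,n)$, with sets $J_1^*,\dots,J_e^*$ and
$J_{e+1}^*=\emptyset$. We have $J_1=J_1^*$. Suppose that round $i\le e$ is
reached with $J_j\subseteq J_j^*$ for all $j\le i$. The first $i$ components of
the relay are then admissible for $J_1,\dots,J_i$, so the search succeeds for
every $\ell\in J_i\setminus J_{i+1}^*$. Hence $J_{i+1}\subseteq J_{i+1}^*$, and
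the algorithm returns by round $e$.
\end{proof}

The \emph{integer hull} of a path is the convex hull of its integer points. It is
a polyhedron whose generators and defining inequalities can be taken of
polynomial bit-size \citep[Sec.~17.1]{Sch86}, so they can be found by enumeration
in exponential time.

\begin{corollary}
Given an integer loop, one can find an LLRF of least dimension, or report that
there is none, in exponential time. The dimension is at most $n$, and an LRF is
obtained whenever one exists. The time is polynomial on any class of loops for
which inequalities defining the integer hulls of the paths can be computed in
polynomial time.
\end{corollary}

\begin{proof}
Run the algorithm on the integer hulls. Any tuple it returns is an LLRF for the
integer loop. Conversely, if several points satisfy \eqref{eq:weak}, then so does
each convex combination of them with positive weights, using the least of their
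indices. So every LLRF for the integer loop is a weak LLRF for the hulls, and
Theorem~\ref{thm:rat} applies.
\end{proof}

\section{Related Work}\label{sec:related}

The complexity classifications and synthesis bounds proved here are due to
\citet{BG14}. The linear case first appeared in \citet{BG13}. Several ingredients
of Section~\ref{sec:conp} are theirs too. Theorem~\ref{thm:hard} is their
reduction with the auxiliary variables removed. They introduced witnesses made of
integer points and rays, and the least-index argument in Lemma~\ref{lem:sound} is
their Observation~5.9. The two kinds of balance are essentially the LP duals of
the systems that their verifiers refute. For LRFs alone, our argument is thus
close to theirs.

What we add is the use of open half-lines, and the gain is mainly in the
lexicographic case. Lemma~\ref{lem:complete}(b) replaces the appeal to their
Section~5.1 and Lemma~5.19, and Lemma~\ref{lem:small} replaces three separate
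lemmas on the size of witnesses. For multipath loops, their witnesses have up to
$2n+3$ vectors for LRFs and $6n+2$ for LLRFs. Ours have at most $2n+2$ in both
cases.

\citet{BG15} adapt the original method to other definitions of LLRF, and the
survey of \citet{BGOW25} generally refers to the original papers for proofs. We
know of no earlier simplification. \citet{ZZG26} classify different problems for
single-path loops, among them termination itself and the existence of a
multiphase ranking function.

Building a lexicographic function by repeatedly discarding what one component
ranks is a standard technique \citep{Fea92,ADFG10}. Its duality with zero-sum
combinations of displacements goes back to \citet{KMW67} and \citet{KS88}, and is
made explicit for vector addition systems by \citet{Zul17}.
Lemma~\ref{lem:complete}(b) follows this pattern. \citet{GMR15} also work with
vertices and rays of a set of displacements, for the purpose of synthesis. The
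encoding of ranking conditions by Farkas' lemma is used by \citet{CS01} and
\citet{PR04}, among others.

In Section~\ref{sec:synth}, the combination $\rho_{i+1}+(M+1)f_i$ and the bound
$n$ on the dimension are taken from \citet[Lemma~5.29 and Cor.~5.12]{BG14}.
Lemma~\ref{lem:penalty} is a standard consequence of Farkas' lemma; compare
\citet[Lemma~2.2]{BG17}. Relays are modelled on the nested ranking functions of
\citet{LH15}, which require $\Delta f_i+f_{i-1}\ge1$, and which \citet{BG17}
proved to be a normal form for multiphase ranking of rational single-path loops.
Our condition $f_i+\Delta f_{i-1}\ge0$ exchanges the roles of value and decrease.
It removes the need for the backward induction over closed sets in
\citet[Lemma~5.33]{BG14}, for points in relative interiors, and for a separate
analysis of the growth of coefficients.

\section{Concluding Remarks}\label{sec:concl}

One equation accounts for the absence of both kinds of ranking function in an
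integer loop. A balance excludes an LRF, a strict balance excludes an LLRF, and
there is no other obstruction. In particular, an integer loop over $n$ variables
has an LRF, or an LLRF, as soon as every set of at most $n+1$ of its paths has
one.

Our proofs concern Definition~\ref{def:llrf} and loops without preconditions. We
have not revisited the other contributions of \citet{BG14}, such as their study
of particular classes of constraints and their iteration bounds. It would be
interesting to know whether other definitions of LLRF correspond to other sign
conditions on equation~\eqref{eq:balance}.

\end{document}
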